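# Asynchronous Change Points in Pairwise Comparison Data: Near-Optimal Description Length in Polynomial Time under Arbitrary Matchmaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change point methods for pairwise comparisons refit all $n$ items at every change, even when only one item has changed. This paper studies Bradley–Terry–Luce models in which every item has its own change points, $K$ in total, and the log-odds are bounded by a known constant. For $T\ge n$ comparisons, it constructs a randomized polynomial-time sequential forecaster whose code length exceeds the negative log-likelihood of any such model by at most $O((n+K)\log^{14}T)$. With high probability this holds for all sequences of pairs and outcomes at once. The pairs may therefore be chosen adaptively, and $K$ need not be known. For $n+K\le 2T$, an excess of order $n+K$ is unavoidable on every fixed schedule that involves all the items. A version in expectation, with a larger overhead, allows time-varying covariates. Under additional sampling, spacing and staggering conditions, the forecasts locate all but a vanishing fraction of $K\ge n$ changes, where $K$ can be as large as $T/\mathrm{polylog}\,T$.

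## 1 Introduction

Sports leagues, game servers and recommendation systems all rank items from a stream of pairwise comparisons. The usual model is the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952). With scores $\theta_i(t)$ that depend on time, it reads
$$
P(\text{$i$ beats $j$ at time $t$})=\sigma\big(\theta_i(t)-\theta_j(t)\big),\qquad \sigma(x)=\frac{1}{1+e^{-x}}. \tag{1}
$$

Li, Wang and Rinaldo (2022) studied abrupt changes in (1) when the pairs are drawn independently from a connected graph. Han and Lee (2024) added covariates through the covariate-assisted ranking estimation (CARE) model of Fan, Hou and Yu (2022). They fit their piecewise stationary version, PS-CARE, by minimizing a minimum description length (MDL) criterion with pruned dynamic programming.

Both methods cut time into segments common to all items and pay for about $n$ new parameters per segment. Yet the event that motivates Han and Lee, an injury to a star player, concerns one team. In a large league some team is nearly always changing, and there is no long common segment. The natural model gives each item its own change points. Its description length is of order $(n+K)\log T$, but its criterion no longer splits over time segments, so the dynamic program is lost.

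Standard methods leave a polynomial gap. Call the excess log loss over the best model the *regret*. For bounded scores, restarted online Newton steps have regret $O(n(K+1)\log T)$ (Hazan and Seshadhri, 2009). Tuned online gradient descent, which is essentially the Elo system, has regret $O(\sqrt{T(n+K)})$ (Zinkevich, 2003; Herbster and Warmuth, 2001). At $K=n$ and $T=n^3$, both bounds are at least of order $n^2$, while the description length is of order $n\log n$.

The problem is also a sparse regression on the jumps, with a design that can be arbitrarily ill-conditioned. Exponential weights give sparse regret bounds without a polynomial running time (Gerchinovitz, 2013). For general designs there is evidence of a computational barrier (Zhang, Wainwright and Jordan, 2014). Efficient methods use assumptions such as few outlying eigenvalues (Kelner et al., 2023), a random support (Chandrasekaran, Meka and Stavropoulos, 2025), or direct observation of the signal (Fan and Guan, 2018). Fan and Guan also show that the fused lasso misses the optimal rate even for a single sequence.

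This paper closes the gap up to logarithmic factors. It gives a polynomial-time forecaster with regret $(n+K)\,\mathrm{polylog}\,T$ against models with bounded log-odds, on every data sequence. The main step is to build, as the pairs arrive, a wavelet-like dictionary in which any score path with few changes has few nonzero coefficients in expectation.

Section 2 defines the model. Section 3 derives the criterion and states the results. Section 4 constructs the forecaster, and Section 5 concludes. The proofs are in the appendix.

## 2 Model Formulation

### 2.1 The CARE and PS-CARE Models

In the CARE model, $\theta_i=\alpha_i+z_i^\top\beta$, where $z_i$ is an observed covariate vector. In the PS-CARE model, $(\alpha,\beta)$ is constant between change points common to all items. For our purposes, such a model is a score path $\theta_i(t)=\alpha_i(t)+z_i^\top\beta(t)$.

### 2.2 Asynchronous Change Points

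At time $t\in[T]=\{1,\dots,T\}$, items $i_t<j_t$ in $[n]$ are compared. We set $y_t=1$ if $i_t$ wins and $y_t=0$ otherwise. The sequence of pairs is the *schedule*.

A *change* of a score path $\theta$ is a pair $(i,t)$ with $\theta_i(t)\ne\theta_i(t-1)$. Let $K(\theta)$ be the number of changes, and let
$$
x_t(\theta)=\theta_{i_t}(t)-\theta_{j_t}(t),\qquad \Theta_B=\{\theta:\ |x_t(\theta)|\le B\text{ for all }t\}.
$$
A change in one $\alpha_i$ counts once, and a change in $\beta$ counts at most $n$ times. Thus a PS-CARE model with $K_0$ change points has $K(\theta)\le nK_0$.

Throughout, $2\le n\le T$, $B\ge1$ and $L=\lceil\log_2(8T)\rceil$. The letter $C$ denotes constants that depend only on $B$. Norms are Euclidean, and $e_t$ is the $t$-th unit vector of $\mathbb R^T$. Running time counts operations on real numbers, with $B$ fixed.

## 3 Change Point Detection using MDL

### 3.1 Derivation of the MDL Criterion

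The negative log-likelihood of a vector $x$ of log-odds is
$$
\mathcal L(x)=\sum_{t=1}^T\ell_t(x_t),\qquad \ell_t(u)=\log(1+e^u)-y_tu .
$$
On $[-B,B]$ we have $0\le\ell_t\le B+1$, $|\ell_t'|\le1$ and $\mu\le\ell_t''\le1/4$, where $\mu=\sigma(B)\sigma(-B)$.

A two-part code lists the $n$ initial scores, and then an item, a time and a new score for each change. At polynomial precision, each entry costs $O(\log T)$ nats. This gives the criterion
$$
\mathcal L(x(\theta))+C\,(n+K(\theta))\log T. \tag{2}
$$

We compete with (2) through the predictive form of MDL (Rissanen, 1984). A *forecaster* sees the past and the pair $(i_t,j_t)$, and then announces log-odds $q_t$ for $y_t$. Its probabilities define a code for the outcomes, with length $\mathrm{CL}=\mathcal L(q)$.

### 3.2 Theoretical Properties

**Theorem 1.** *There is a randomized forecaster that is given only $n$, $T$ and $B$, runs in time polynomial in $T$, and forecasts in $[-B,B]$, with the following property. With probability at least $1-e^{-T}$ over its coins, for all schedules, all outcome sequences and all $\theta\in\Theta_B$,*
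$$
\mathrm{CL}\le\mathcal L(x(\theta))+C\,(n+K(\theta))\,L^{14}. \tag{3}
$$

The code is therefore as short as the optimum of (2) with a polylogarithmically larger penalty. The likelihood keeps its coefficient of one. Nothing is assumed about the comparison graph, the spacing or sizes of the changes, or the correctness of the model. The pairs may depend on past outcomes and on the forecasts.

In Corollary 1 and Theorems 2 and 4, the coins are fixed at a value for which (3) holds. The same forecaster then also handles gradual drift.

**Corollary 1.** *For every data sequence and every $\theta\in\Theta_{B-1}$ with total variation $V=\sum_{i,t}|\theta_i(t)-\theta_i(t-1)|$,*
$$
\mathrm{CL}\le\mathcal L(x(\theta))+C\,(n+T^{1/3}V^{2/3})\,L^{14}.
$$

For general exp-concave losses, Baby and Wang (2021) obtain $T^{1/3}V^{2/3}$ multiplied by a power of the dimension. Here the dimension enters only additively.

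The next result shows that $n+K$ is the right order on each individual schedule. Write $\mathrm{KL}(p\|p')$ for the Kullback–Leibler divergence between Bernoulli laws.

**Theorem 2.** *(a) Suppose that each outcome, given the past and the current pair, follows (1) for a path $\theta$ with $K$ changes and $|x_t(\theta)|\le B$. Then, under any adaptive rule for choosing the pairs,*
$$
E\sum_t\mathrm{KL}\big(\sigma(x_t(\theta))\,\|\,\sigma(q_t)\big)\le C(n+K)L^{14}.
$$
*(b) Fix any schedule in which every item appears, and let $n+K\le2T$. Every estimator $\hat p$, even one that sees all the outcomes, satisfies*
$$
\sup_{\theta\in\Theta_1:\ K(\theta)\le K}E\sum_t\mathrm{KL}\big(\sigma(x_t(\theta))\,\|\,\hat p_t\big)\ge\frac{n+K}{300}.
$$
*In particular, every forecaster has regret at least $(n+K)/300$ against some such path on some outcome sequence.*

Covariates that vary from match to match, such as home advantage or days of rest, cannot be absorbed into piecewise constant scores. They are covered by an extension.

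**Theorem 3.** *Let $1\le d\le T$, and suppose that a vector $w_t\in\mathbb R^d$ with $\|w_t\|\le1$ is revealed with each pair. There is a randomized polynomial-time forecaster, given $n$, $T$, $B$ and $d$, with the following property. For every fixed data sequence,*
$$
E\,\mathrm{CL}\le\mathcal L(x)+C\,d^2\,\{n(M+1)+K\}\,L^{20}
$$
*whenever $x_t=\alpha_{i_t}(t)-\alpha_{j_t}(t)+w_t^\top\beta(t)\in[-B,B]$, the path $\alpha$ has $K$ changes, $\beta$ changes $M$ times, and $\|\beta(t)\|\le T$.*

We return to model (1) to estimate the change points themselves. Further assumptions are needed, since a common jump of all the scores is invisible.

**Assumption 1.** The outcomes follow (1) for a deterministic path $\theta$, with log-odds in $[-B,B]$ for every pair that can be compared. At each time, given the past, the pair $\{i,j\}$ is chosen with probability at least $\pi_{ij}$. The weights $\pi_{ij}=\pi_{ji}\ge0$ are known, and $\pi_i=\sum_{j\ne i}\pi_{ij}>0$ for every $i$.

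This allows independent sampling from any graph without isolated vertices, connected or not. It also allows mixtures of such sampling with arbitrary matchmaking.

Fix $\Delta\ge1$ and $\kappa>0$. For item $i$, cut time into consecutive windows $I_{i,1},I_{i,2},\dots$ of length $\lceil\Delta/\pi_i\rceil$, discarding an incomplete last window. A window is *interior* if it is neither the first nor the last.

**Assumption 2.** Every change has size at least $\kappa$ and lies in an interior window of its item. Two changes of the same item lie in windows whose indices differ by at least five.

**Assumption 3.** In any three consecutive windows of item $i$, the opponents $j$ that change have total weight $\sum_j\pi_{ij}\le\pi_i/4$.

For $i<j$, let $q_{ij}(t)=-q_{ji}(t)$ be the forecast that would be issued if $i$ and $j$ were compared at time $t$. For an interior window, let $\hat J_{ib}$ be a $\pi_{ij}$-weighted median over $j$ of
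$$
\operatorname*{mean}_{t\in I_{i,b+1}}q_{ij}(t)-\operatorname*{mean}_{t\in I_{i,b-1}}q_{ij}(t). \tag{4}
$$
Scan the interior windows of each item in order. When $|\hat J_{ib}|>\kappa/2$, report a change in $I_{i,b}$ and skip the next two windows. A report and a true change are *matched* if they belong to the same item and their window indices differ by at most one.

**Theorem 4.** *Under Assumptions 1–3, with $K=K(\theta)$, the matching is one-to-one and*
$$
E\,\#\{\text{unmatched reports and unmatched changes}\}\le\frac{C(n+K)L^{14}}{\Delta\kappa^2}.
$$
*In particular, suppose that $B$ is fixed, $K\ge n$ and $\Delta\kappa^2/L^{14}\to\infty$. Then the number $\hat K$ of reports satisfies $\hat K/K\to1$ in probability, and all but $o_P(K)$ changes are matched.*

For example, sample uniformly from the complete graph. Split the items into 16 equal groups that change in turn, one group per interior window. With $\Delta=L^{15}/\kappa^2$ and $T\ge Cn\Delta$, Theorem 4 handles $K\asymp T\kappa^2/L^{15}$ changes. If these occur at distinct times, condition (3.4) of Li, Wang and Rinaldo (2022) requires $K=O(\kappa\sqrt T/n)$. In that smaller range their conclusion is stronger in one respect, since it recovers every change time.

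## 4 Polynomial-Time Construction of the Code

Log-odds add along a chain of comparisons, provided no item in the chain changes between its appearances. We therefore express each comparison through a short chain of randomly stored comparisons, at every time scale. The difference between the chains at successive scales is a cycle, and the log-odds around it sum to zero unless it meets a change. These cycles play the role of wavelets.

Several known ideas are used. The chains come from the greedy spanner of Althöfer et al. (1993), and are related to the low-congestion cycle covers of Parter and Yogev (2019). The determinant argument is that of online row sampling (Cohen, Musco and Pachocki, 2016). Adapting a dictionary to an ill-conditioned design is the theme of Kelner et al. (2023). The forecaster uses coin betting (Orabona and Pál, 2016), a form of the constraint reduction of Cutkosky and Orabona (2018), the gain from midpoints (Audibert, 2007), and online boosting (Beygelzimer et al., 2015).

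### 4.1 Two Subroutines

Each subroutine has a scale $s$ and a rate $\tau$. For each time $t$ it has an independent coin, which shows heads with probability $\min(1,\tau/s)$.

**Route$(s,\tau)$** receives a stream of comparisons. It divides the appearances of each item in this stream into consecutive *blocks* of size $s$, so that each comparison joins two blocks. It stores some comparisons as *links*, which form a multigraph on the blocks. On receiving comparison $t$, it proceeds as follows.

1. It looks for a simple path of at most $2L$ active links from the current block of $i_t$ to that of $j_t$.
2. If there is none, it consults its coin. On heads it stores $t$ as an active link and uses this link as the path. On tails it *rejects* $t$.
3. It permanently deactivates any link that has now been used in $2sL$ paths.

The path is returned as a vector $p(t)\in\{0,\pm1\}^T$. Its entry at a link $t'$ is $+1$ if the path crosses from $i_{t'}$ to $j_{t'}$, and $-1$ if it crosses in the other direction.

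**Span$(s,\tau)$** receives a stream of vectors and stores some of them, denoted $v_a$. On receiving $v$, it forms $S=2^{-8L}I+\sum_{a\text{ active}}v_av_a^\top$ and proceeds as follows.

1. If $v^\top S^{-1}v\le1$, it returns the weights $\psi_a=v_a^\top S^{-1}v$ for the active vectors.
2. Otherwise it consults its coin. On heads it stores $v$ as an active vector and returns weight one on it and zero on the others. On tails it rejects $v$.
3. It permanently deactivates any vector whose *load*, the sum of its squared weights so far, has reached $s$.

### 4.2 The Dictionary

The dictionary is built in *layers* with capacities $U=T,T/2,T/4,\dots$, continuing as long as $U\ge nL$. Each comparison is offered to the layers in order until one accepts it. A layer processes only the first $\lfloor U\rfloor$ comparisons offered to it and passes on the rest.

In a layer of capacity $U$, put $h=\lfloor\log_2(U/(nL))\rfloor$ and $c_0=1000$.

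1. For each *level* $k=1,\dots,h$, a copy of Route$(2^k,c_0L)$ receives every comparison processed by the layer. Call its path $p_k(t)$. Put $p_0(t)=e_t$ and $p_{h+1}(t)=0$.
2. If no copy of Route rejects $t$, then for each $k=0,\dots,h$ a copy of Span$(2^k,c_0L^2)$ receives $p_k(t)-p_{k+1}(t)$.
3. If no subroutine rejects $t$, the layer accepts it.

The vectors stored by the copies of Span are the *atoms*. An atom of scale $s$ is given the budget $m_a=2s+4L$. Let $\psi_{ta}$ be the weights returned for $t$ in the layer that accepts it, and zero for all other atoms. A comparison accepted by no layer gets its own atom $v_a=e_t$, with $\psi_{ta}=1$ and $m_a=4L$.

The construction reads only the pairs. An atom created at time $t$ is supported on $[t]$.

**Proposition 1.** *For every fixed schedule, the dictionary has the following properties.*

*(P1) There are at most $2TL^2$ atoms, and always*
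$$
\Big\|e_t-\sum_a\psi_{ta}v_a\Big\|\le8^{-L},\quad |\psi_{ta}|\le1,\quad \sum_t\psi_{ta}^2\le m_a,\quad 4L\le m_a\le2^{L+1},\quad \|v_a\|\le4^L .
$$

*(P2) For every fixed $u\in\mathbb R^T$, $\ E\sum_am_a\langle v_a,u\rangle^2\le A_1\|u\|^2$, where $A_1=CL^7$.*

*(P3) For every fixed $x=x(\theta)$, $\ E\,\#\{a:|\langle v_a,x\rangle|>8^{-L}\}\le A_2$, where $A_2=C(n+K(\theta))L^6$.*

### 4.3 The Forecaster

Algorithm 1 turns one forecaster into another whose expected regret is halved, up to an additive term. Put
$$
\lambda=(6+\log B)\sqrt L,\qquad \nu=8\lambda A_1/\mu,\qquad \delta=1/(TL^2).
$$

**Algorithm 1 (one refinement).** The input is a stream of forecasts $q_t\in[-B,B]$. For $t=1,\dots,T$:

1. Update the dictionary with $(i_t,j_t)$. For each new atom set
$$
b_a=\langle v_a,q\rangle\,\mathbf 1\{\sqrt{m_a}\,|\langle v_a,q\rangle|>\nu\},\qquad \rho_a=\sqrt{L/m_a},\qquad W_a^+=W_a^-=\delta .
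$$
2. Put $c_{ta}=\rho_a(W_a^+-W_a^-)$ and
$$
r_t=\tfrac12q_t+\tfrac12\sum_a\psi_{ta}(b_a+c_{ta}).
$$
Output the point $q_t'$ of $[-B,B]$ nearest to $r_t$.
3. Observe $y_t$. Put $g_t=\ell_t'(q_t')$ if $\ell_t'(q_t')(r_t-q_t')\ge0$, and $g_t=0$ otherwise.
4. Multiply each $W_a^\pm$ by $1\mp\rho_ag_t\psi_{ta}$.

Step 1 uses only $q_1,\dots,q_t$, so the output is again a forecaster. A *chain* starts from $q\equiv0$ and applies $L$ refinements in succession, each with an independent dictionary. The forecaster of Theorem 1 is the uniform Bayesian mixture of polynomially many independent chains. Each step consists of polynomially many breadth-first searches, linear solves and scalar updates, so the total time is polynomial.

## 5 Concluding Remarks

For bounded log-odds, a change in one item can be paid for with polylogarithmically many nats, in polynomial time, however the pairs are chosen. The price of about $n$ parameters per change in segment-based methods is therefore not forced by computation.

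The result is theoretical. The logarithmic powers are large, the constant grows exponentially in $B$, and no numerical performance is claimed. The forecaster competes with the value of (2) but does not return its minimizer. Theorem 4 recovers almost all changes, rather than all of them. I do not know whether the factor $d^2$ in Theorem 3 can be removed, or whether a change in $\beta$ can be coded efficiently at a cost near $d$ instead of $n$.

## Appendix A: Proofs and Technical Details

### A.1 Lemmas

When analyzing a layer, we condition on the coins of the earlier layers. The comparisons that it processes, and hence its blocks, are then fixed. Every scale in the layer satisfies $s\le U/(nL)$. The number of blocks at scale $s$ is therefore at most $2U/s+n\le3U/s$. There are at most $L$ layers, each with at most $L$ levels.

**Lemma 1.** *In a layer of capacity $U$, Route$(s,c_0L)$ stores at most $9U/s$ links. For any fixed $u\in\mathbb R^T$ and any fixed set of $D$ marked blocks,*
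$$
E\sum_t\langle p(t),u\rangle^2\le CL^3\|u\|^2,\qquad E\,\#\{t:\text{the path of $t$ visits a marked block}\}\le CDsL^2 .
$$
*Here $t$ ranges over the comparisons for which a path is returned.*

*Proof.* The active links contain no cycle of length at most $2L$. Otherwise, when the newest link of the cycle arrived, the others would have supplied a path.

A multigraph with at least twice as many edges as vertices has a subgraph of minimum degree at least three. If it had no cycle of length at most $2L$, breadth-first search to depth $L$ would find more than $2^L$ vertices. There are at most $2T<2^L$ blocks, so at most $6U/s$ links are active at any time. The paths have total length at most $2LU$, so at most $U/s$ links are ever deactivated. This proves the first claim.

Each link is used at most $2sL$ times. By Cauchy–Schwarz,
$$
\sum_t\langle p(t),u\rangle^2\le 2L\cdot2sL\sum_{t'\text{ a link}}u_{t'}^2 .
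$$
A comparison becomes a link only if its coin shows heads, which has probability at most $c_0L/s$. This gives the first expectation.

A block contains at most $s$ appearances, so it meets at most $c_0L$ links in expectation. Every path that visits the block uses one of these links. This gives the second expectation. ∎

**Lemma 2.** *Suppose that Span$(s,\tau)$ receives at most $U'\le T$ vectors, each of norm at most $4^L$, spanning a space of dimension at most $D$. Then it stores at most $13L(D+U'/s)$ vectors, and no load exceeds $s+1$. Whenever it returns weights for $v$,*
$$
\sum_a\psi_a^2\le1,\qquad \Big\|v-\sum_a\psi_av_a\Big\|\le2^{-4L}. \tag{5}
$$

*Proof.* Put $\varepsilon=2^{-8L}$. In step 1 of Span,
$$
v-\sum_a\psi_av_a=\varepsilon S^{-1}v,\qquad \sum_a\psi_a^2+\varepsilon\|S^{-1}v\|^2=v^\top S^{-1}v\le1 .
$$
This gives (5), which is immediate in step 2. Hence no load exceeds $s+1$. The total load is at most $U'$, so at most $U'/s$ vectors are deactivated.

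Consider $\Phi=\log_2\det(S/\varepsilon)$. It starts at zero and never exceeds $D\log_2(1+T2^{12L})\le13LD$. Storing $v$ raises it by $\log_2(1+v^\top S^{-1}v)>1$. A deactivation lowers it by at most $\log_2(1+2^{12L})\le13L$. The bound on the number of stored vectors follows. ∎

**Lemma 3.** *If a subroutine with scale $s$ and rate $\tau$ can never store more than $D$ objects, then it rejects more than $2Ds/\tau$ inputs with probability at most $e^{-D/4}$.*

*Proof.* If $\tau\ge s$, nothing is rejected. Otherwise, the coins that are consulted form an independent sequence with heads probability $\tau/s$, because the decision to consult a coin is made before seeing it. The event in question requires at most $D$ heads among the first $\lfloor2Ds/\tau\rfloor+1$ of them. This binomial count has mean at least $2D$, and Chernoff's bound applies. ∎

**Proof of Proposition 1.** The inputs to Span have norm at most $2\sqrt{2L}\le4^L$. Since $\sum_{k=0}^h(p_k(t)-p_{k+1}(t))=e_t$, summing (5) over the levels gives the approximation in (P1). Each comparison creates at most $L^2+1$ atoms. The rest of (P1) follows from Lemma 2 and the definition of $m_a$.

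For (P2), fix a layer and a level with scale $s$. The inputs to this copy of Span are independent of its coins. Each is stored only on heads, and
$$
(2s+4L)\min(1,c_0L^2/s)\le CL^2 .
$$
By Lemma 1, the expected contribution of this level is at most
$$
CL^2\,E\sum_t\langle p_k(t)-p_{k+1}(t),u\rangle^2\le CL^5\|u\|^2 .
$$
There are at most $L^2$ such terms. The comparisons accepted by no layer add at most $4L\|u\|^2$.

For (P3), write $K=K(\theta)$ and count three kinds of atoms.

*Levels $k<h$.* Mark a block if its item's score is not constant over the appearances in it. At most $K$ blocks are marked at each level. If the path $p_k(t)$ visits no marked block, the scores telescope and $\langle p_k(t),x\rangle=x_t$. This identity always holds for $k=0$. By Lemma 1, the expected number of $t$ with $\langle p_k(t)-p_{k+1}(t),x\rangle\ne0$ is at most $CKsL^2$. Each is stored with probability at most $c_0L^2/s$. Summing over levels and layers gives $CKL^6$.

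*Level $h$.* At any level, the inputs to Span lie in a space of dimension at most $15U/s$. For $k\ge1$, they are supported on the links of levels $k$ and $k+1$. For $k=0$, they are supported on at most $U$ comparisons. By Lemma 2, each copy of Span stores at most $208LU/s$ vectors. At level $h$ we have $U/s<2nL$, so all layers together have at most $CnL^3$ atoms of this kind.

*Comparisons accepted by no layer.* Apply Lemma 3 with $D=9U/s$ for Route and $D=208LU/s$ for Span. Both values are at least $18L$. Outside an event of probability $2L^2e^{-4L}\le1/T$, every layer rejects at most
$$
L\Big(\frac{18U}{c_0L}+\frac{416U}{c_0L}\Big)\le\frac U2
$$
comparisons. In that case no capacity is exceeded, and fewer than $nL$ comparisons remain after the last layer. This also holds if there are no layers, since then $T<nL$. The expected number of these atoms is at most $nL+1$. ∎

**Lemma 4.** *In Algorithm 1, for every atom $a$ and every $|\xi|\le B8^L$,*
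$$
\sum_tg_t\psi_{ta}(c_{ta}-\xi)\le2\delta+\lambda\sqrt{m_a}\,|\xi| .
$$

*Proof.* Drop the index $a$, and put $\gamma_t=g_t\psi_t$ and $G=|\sum_t\gamma_t|$. By (P1), $|\rho\gamma_t|\le1/2$ and $\rho^2\sum_t\gamma_t^2\le L$.

At time $t$, the sum $W^++W^-$ changes by $-\gamma_tc_t$. Both terms stay positive. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, one of them ends at a value of at least $\delta e^{\rho G-L}$. Therefore
$$
\sum_t\gamma_t(c_t-\xi)\le2\delta+|\xi|G-\delta e^{\rho G-L}.
$$
This proves the claim for $\xi=0$. Otherwise, maximizing over $G$ bounds the right side by
$$
2\delta+\frac{|\xi|}{\rho}\Big(L+\log\frac{|\xi|}{\rho\delta}\Big).
$$
Since $1/\rho\le2^L$ and $1/\delta\le4^L$, the bracket is at most $6L+\log B$. Substituting $1/\rho=\sqrt{m/L}$ completes the proof. ∎

**Lemma 5.** *Fix a data sequence and $q,x\in[-B,B]^T$. Suppose that the dictionary satisfies (P1), (P2), and (P3) for this $x$, with $A_1,A_2\ge1$. Then the output of Algorithm 1 satisfies*
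$$
E\mathcal L(q')-\mathcal L(x)\le\tfrac12\{\mathcal L(q)-\mathcal L(x)\}+CLA_1A_2 .
$$

*Proof.* Put $u=(q+x)/2$. Strong convexity gives
$$
\mathcal L(u)\le\tfrac12\mathcal L(q)+\tfrac12\mathcal L(x)-\tfrac\mu8\|q-x\|^2. \tag{6}
$$
Next,
$$
\ell_t(q_t')-\ell_t(u_t)\le\ell_t'(q_t')(q_t'-u_t)\le g_t(r_t-u_t). \tag{7}
$$
The second inequality is immediate when $\ell_t'(q_t')(r_t-q_t')\ge0$. Otherwise $r_t$ was clipped, so $q_t'-u_t$ is zero or has the sign of $r_t-q_t'$. The middle term of (7) is then nonpositive, while $g_t=0$.

Put $\xi_a=\langle v_a,x\rangle-b_a$. By (P1), $|\xi_a|\le2\cdot4^LB\sqrt T\le B8^L$ and
$$
\Big|r_t-u_t-\tfrac12\sum_a\psi_{ta}(c_{ta}-\xi_a)\Big|\le8^{-L}\|x\|\le\frac BT .
$$
Summing (7) and applying Lemma 4 to each of the at most $2TL^2$ atoms gives
$$
\mathcal L(q')-\mathcal L(u)\le C+\frac\lambda2\sum_a\sqrt{m_a}\,|\xi_a|. \tag{8}
$$

Let $Z_a=\sqrt{m_a}\,|\langle v_a,x-q\rangle|$, and call $a$ *large* if $|\langle v_a,x\rangle|>8^{-L}$. There are three cases.

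- If $a$ is large, then $\sqrt{m_a}|\xi_a|\le Z_a+\nu\le Z_a^2/\nu+2\nu$.
- If $a$ is not large and $b_a=0$, then $\sqrt{m_a}|\xi_a|\le\sqrt{m_a}\,8^{-L}$. By (P1), these atoms contribute at most $C$ to (8).
- If $a$ is not large and $b_a\ne0$, then $\sqrt{m_a}|\xi_a|=Z_a\ge\nu-1\ge\nu/2$. Hence $\sqrt{m_a}|\xi_a|\le2Z_a^2/\nu$.

Taking expectations in (8) and using (P2) and (P3),
$$
E\mathcal L(q')-\mathcal L(u)\le C+\frac{\lambda A_1}{\nu}\|q-x\|^2+\lambda\nu A_2 .
$$
Since $\lambda A_1/\nu=\mu/8$, the quadratic term cancels the one in (6). Finally, $\lambda\nu\le CLA_1$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Fix a data sequence and $\theta\in\Theta_B$. Given the coins of the earlier refinements, the input to a refinement is a fixed vector, independent of its dictionary. So Lemma 5 applies to each refinement in turn. The initial regret is at most $T\log2$. After $L$ refinements, the code length $X$ of a chain satisfies
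$$
EX\le\mathcal L(x(\theta))+2^{-L}T+2CLA_1A_2\le\mathcal L(x(\theta))+C(n+K(\theta))L^{14}. \tag{9}
$$

Since $0\le X\le(B+1)T$, Markov's inequality gives
$$
P(X\le EX+1)\ge\frac1{(B+1)T+1}.
$$
This event does not involve $\theta$. There are at most $(2n^2)^T$ data sequences. Run
$$
R=\big\lceil\{(B+1)T+1\}\,T\{1+\log(2n^2)\}\big\rceil
$$
independent chains. By a union bound, with probability at least $1-e^{-T}$, every data sequence has some chain with $X\le EX+1$.

The uniform mixture averages the chains' forecast probabilities, with weights proportional to their past likelihoods. Its log-odds therefore lie in $[-B,B]$, and its code length exceeds that of the best chain by at most $\log R\le CL$. Together with (9), this proves Theorem 1.

For Corollary 1, the case $V=0$ is Theorem 1, and the case $V>T$ follows from $\mathrm{CL}\le(B+1)T$. Otherwise put $\eta=(V/T)^{1/3}$. With a single variable $\omega$ uniform on $[0,1)$, let
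$$
\tilde\theta_i(t)=\eta\lfloor\theta_i(t)/\eta+\omega\rfloor .
$$
Then $x_t(\tilde\theta)-x_t(\theta)$ has mean zero and absolute value at most $\eta\le1$. Thus $\tilde\theta\in\Theta_B$ and $E\mathcal L(x(\tilde\theta))\le\mathcal L(x(\theta))+T\eta^2/8$. Also $EK(\tilde\theta)\le V/\eta$. Apply (3) to $\tilde\theta$ and average over $\omega$. ∎

### A.3 Proof of Theorem 2

Given the past and the current pair, $\ell_t(q_t)-\ell_t(x_t(\theta))$ has expectation $\mathrm{KL}(\sigma(x_t(\theta))\|\sigma(q_t))$. Taking expectations in (3) proves (a). The same identity derives the last sentence of (b) from the risk bound.

For that bound we use Assouad's method. Split the $2T$ appearances into $n+K$ nonempty runs, each consisting of consecutive appearances of one item. The comparisons form a loopless multigraph on the runs. In a maximum cut, at least half the edges of each run cross the cut. Let $\mathcal A$ be the larger side, so $|\mathcal A|\ge(n+K)/2$.

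Give each run of length $D$ in $\mathcal A$ the score $\pm1/(2\sqrt D)$, with independent uniform signs. Give the other runs the score zero. These scores extend to a path in $\Theta_1$ with at most $K$ changes.

Fix a run in $\mathcal A$ and all the other signs. Flipping its sign moves $D$ log-odds by $1/\sqrt D$ each. The two data laws thus have divergence at most $1/8$, and total variation distance at most $1/4$ by Pinsker's inequality.

On each crossing edge of the run, the two winning probabilities differ by at least $\sigma'(1/2)/\sqrt D\ge1/(5\sqrt D)$. Their squared distance over these edges is at least $1/50$. The average squared error of any estimator on these edges is therefore at least
$$
\Big(1-\frac14\Big)\cdot\frac14\cdot\frac1{50}=\frac3{800}.
$$
Different runs in $\mathcal A$ have disjoint sets of crossing edges. Summing and using $\mathrm{KL}(p\|p')\ge2(p-p')^2$ gives an average risk of at least $3(n+K)/800$. ∎

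### A.4 Proof of Theorem 3

We modify the dictionary so that the paths also match the covariates. Replace $nL$ by $(n+d)L$ in the definitions of the layers and of $h$, and take $c_0$ to be a sufficiently large absolute constant.

At a level $k\ge1$ with scale $s$, define for each routed comparison
$$
\chi(t)=e_t-p_k(t)\in\mathbb R^T,\qquad \bar w(t)=\sum_{t'}\chi(t)_{t'}\,w_{t'}\in\mathbb R^d .
$$
Divide the routed comparisons into consecutive *epochs* of size $sd$. In each epoch, feed the vectors $\bar w(t)$ to a fresh copy of Span$(s,c_0L^2)$. A rejection by this copy counts as a rejection by Route. If it returns weights $\psi_{t'}$ on stored comparisons $t'$, replace $p_k(t)$ by
$$
\tilde p_k(t)=p_k(t)+\sum_{t'}\psi_{t'}\chi(t').
$$
Build the atoms from the $\tilde p_k$ as before, but with rate $c_0L^3$.

*Storage and rejections.* We have $\|\bar w(t)\|\le2L+1$, so by Lemma 2 each epoch stores at most $26Ld$ vectors. Since $sd\le U$, there are at most $2U/(sd)$ epochs, which store at most $52LU/s$ vectors in total. Also
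$$
\|\tilde p_k(t)\|\le\sqrt{2L}+\sqrt{26Ld}\,(1+\sqrt{2L})\le4^L/2 .
$$
The vector $\tilde p_k(t)$ is supported on links and stored comparisons. The inputs from which the atoms of a level are built thus span at most $CLU/s$ dimensions, and at most $CL^2U/s$ atoms are stored. These constants are absolute and do not depend on $c_0$.

Apply Lemma 3, treating the epochs of a level as one subroutine. For large $c_0$, every layer rejects at most $U/2$ comparisons, outside an event of probability $3L^2e^{-4L}\le1/T$. Hence (P1) holds as before. The atoms at the top levels and those of unaccepted comparisons number at most $C(n+d)L^4$ in expectation.

*Property (P2).* By Cauchy–Schwarz and (5),
$$
\sum_t\langle\tilde p_k(t),u\rangle^2\le2\sum_t\langle p_k(t),u\rangle^2+2sd\sum_{t'\text{ stored}}\langle\chi(t'),u\rangle^2 .
$$
Given the routing, each $t'$ is stored with probability at most $c_0L^2/s$. By Lemma 1, the right side has expectation at most $CdL^5\|u\|^2$. Selecting the atoms contributes a factor $CL^3$, and summing over levels and layers contributes $L^2$. So (P2) holds with $A_1=CdL^{10}$.

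*Property (P3).* Mark a block of item $i$ if $\alpha_i$ or $\beta$ is not constant over its appearances. At most $K'=K+nM$ blocks are marked at each level. Suppose that the path of $t$ visits no marked block. Consecutive links share a block, so all its links have the same value of $\beta$ as $t$. Hence
$$
\langle\chi(t),x\rangle=\bar w(t)^\top\beta(t).
$$

Call an epoch *spoiled* if $\beta$ is not constant on it, or if it stores a comparison whose path visits a marked block. By Lemma 1, the expected number of spoiled epochs is at most $M+CK'L^4$. If the path of $t$ visits no marked block and its epoch is not spoiled, then (5) gives
$$
|\langle\tilde p_k(t),x\rangle-x_t|\le2^{-4L}T\le8^{-L}/2 .
$$
The expected number of other $t$ is at most $CdK'sL^4$. Multiplying by the storage probability $c_0L^3/s$ and summing over levels and layers gives $CdK'L^9$. So (P3) holds with $A_2=Cd(n+K')L^9$.

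Lemma 5, iterated as in (9), bounds the expected regret of one chain by $CLA_1A_2=Cd^2(n+K')L^{20}$. ∎

### A.5 Proof of Theorem 4

Put $\epsilon_{ij}(t)=q_{ij}(t)-\theta_i(t)+\theta_j(t)$ and
$$
Q=\sum_t\sum_{i<j}\pi_{ij}\,\epsilon_{ij}(t)^2 .
$$
The forecast $q_{ij}(t)$ is determined by the past, and $\mathrm{KL}(\sigma(x)\|\sigma(q))\ge\mu(x-q)^2/2$ on $[-B,B]$. Assumption 1 and Theorem 2(a) therefore give $EQ\le C(n+K)L^{14}$.

Let $J_{ib}$ be the mean of $\theta_i$ over $I_{i,b+1}$ minus its mean over $I_{i,b-1}$, and put $\zeta_{ib}=|\hat J_{ib}-J_{ib}|$. By the definition of a median, (4) differs from $J_{ib}$ by at least $\zeta_{ib}$ for opponents of total weight at least $\pi_i/2$. By Assumption 3, those among them that do not change in the three windows have weight at least $\pi_i/4$. For each such $j$, Cauchy–Schwarz gives
$$
\sum_{t\in I_{i,b-1}\cup I_{i,b+1}}\epsilon_{ij}(t)^2\ge\frac{\Delta}{2\pi_i}\,\zeta_{ib}^2 .
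$$
Multiply by $\pi_{ij}$ and sum over $j$, $b$ and $i$. Each term of $Q$ is counted at most four times, so $\sum_{i,b}\zeta_{ib}^2\le32Q/\Delta$. Call a window *bad* if $\zeta_{ib}\ge\kappa/2$. There are at most $128Q/(\Delta\kappa^2)$ bad windows.

The reports for one item are at least three windows apart, and its changes are at least five apart. The matching is therefore one-to-one.

An unmatched report has $J_{ib}=0$, so its window is bad. A change in window $b$ has $|J_{ib}|\ge\kappa$. If it is unmatched and window $b$ is not bad, then $b$ was skipped because of a report in window $b-2$. By Assumption 2 that report is unmatched, so window $b-2$ is bad.

The number of unmatched reports and changes is thus at most three times the number of bad windows. Taking expectations proves the bound, and Markov's inequality gives the final assertion. ∎

## References

Althöfer, I., Das, G., Dobkin, D., Joseph, D. and Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 81–100.

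Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Baby, D. and Wang, Y.-X. (2021). Optimal dynamic regret in exp-concave online learning. *COLT*.

Beygelzimer, A., Hazan, E., Kale, S. and Luo, H. (2015). Online gradient boosting. *NeurIPS*.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. *Biometrika*, 39, 324–345.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.

Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

Fan, J., Hou, J. and Yu, M. (2022). Uncertainty quantification of MLE for entity ranking with covariates. arXiv:2212.09961.

Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics*, 46, 3217–3245.

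Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *Journal of Machine Learning Research*, 14, 729–769.

Han, Y. and Lee, T. C. M. (2024). Change point detection in pairwise comparison data with covariates. arXiv preprint.

Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.

Herbster, M. and Warmuth, M. K. (2001). Tracking the best linear predictor. *Journal of Machine Learning Research*, 1, 281–309.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Li, W., Wang, D. and Rinaldo, A. (2022). Detecting abrupt changes in sequential pairwise comparison data. *NeurIPS*; arXiv:2205.12431.

Orabona, F. and Pál, D. (2016). Coin betting and parameter-free online learning. *NeurIPS*.

Parter, M. and Yogev, E. (2019). Low congestion cycle covers and their applications. *SODA*.

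Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30, 629–636.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
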